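# Sparse Gaussian Kernel Matrices Are Well Conditioned in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Indyk, Kapralov, Sheth and Wagner multiply an $n\times n$ Gaussian kernel matrix $K$ by a vector in subquadratic time, assuming that the entries of $K$ sum to $O(n)$. They settle for additive error because the vector may lie near the nullspace of $K$. We ask whether their assumption leaves room for such a nullspace. For symmetric $K$ without near-duplicate points, we show that it leaves almost none: after deleting an arbitrarily small constant fraction of the points, the condition number is bounded independently of both $n$ and the dimension. If the rows are bounded in $\ell_p$ for some $p<1$, no deletion is needed. In that case, relative-error multiplication by signed vectors and solving linear systems both take almost linear time. Our bounds are tight up to a doubly logarithmic factor in the exponent.

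## 1 Introduction

Points $k_1,\dots,k_n\in\mathbb R^d$ and a bandwidth $\sigma>0$ define the Gaussian kernel matrix $K_{ij}=e^{-\|k_i-k_j\|_2^2/2\sigma^2}$. Indyk et al. [IKSW25] study these matrices, and their asymmetric versions, under the following sparsity assumption.

> **(A)** The entries of $K$ other than the $n$ largest sum to at most $c$ times the sum of the $n$ largest.

In the symmetric case the $n$ largest entries are the diagonal, so (A) says that all entries sum to at most $(c+1)n$. Under (A), they compute $y$ with $\|Kx-y\|_2\le\epsilon\|x\|_2$ in time $\widetilde O(dn^{1.89}/\epsilon^2)$. They give up the relative guarantee $\epsilon\|Kx\|_2$ because $Kx$ can vanish when $x$ has entries of both signs.

Assumption (A) visibly limits the top of the spectrum. We ask whether it also limits the bottom: *can a sparse Gaussian kernel matrix have a large numerical nullspace?*

Near-duplicate points create small eigenvalues, so we exclude them. Even then, positivity and sparsity alone decide nothing. If $A$ is the adjacency matrix of disjoint 4-cycles, then $I+A/2$ is positive semidefinite and nonnegative, and has row sums 2. Yet a quarter of its eigenvalues are zero.

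### 1.1 Our Results

Call $K$ **$\Delta$-separated** if $K_{ij}\le e^{-\Delta}$ for all $i\ne j$. Write $K_S$ for the principal submatrix on $S\subseteq[n]$, and set
$$\Psi(R)=\ln(2R)\Big(1+\frac{\ln(2R)}{\Delta}\Big).$$
Throughout, $C_p$ denotes a constant that depends only on $p$.

**Theorem 1.1.** *Let $0<p<2$ and let $K$ be $\Delta$-separated with $\sum_{i,j}K_{ij}^p\le Rn$. For every $\eta\in(0,1)$ there is a set $S$ with $|S|\ge(1-\eta)n$ and*
$$\lambda_{\min}(K_S)\ge e^{-C_p\Psi(R/\eta)}.$$
*Assumption (A) is the case $p=1$, $R=c+1$. In that case $S$ also satisfies $\lambda_{\max}(K_S)\le 2R/\eta$.*

Neither $n$ nor $d$ appears in these bounds. There is also a converse. If $K_S$ has condition number $\kappa$, its spectrum lies in $[1/\kappa,\kappa]$. Testing on the all-ones vector and on the vectors $e_i-e_j$ shows that $K_S$ satisfies (A) with $c=\kappa-1$ and is $(1/\kappa)$-separated. So, up to deleting a few points, *good conditioning is equivalent to (A) together with separation*.

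One consequence concerns the whole matrix.

**Corollary 1.2.** *If $K$ is $\Delta$-separated and satisfies (A), then $\det K\ge e^{-O(n\Psi(c+1))}$.*

Under (A) some deletion is unavoidable, since a set of $\sqrt n$ points can be arranged arbitrarily. It becomes unnecessary under a row-wise condition that is standard in covariance estimation [BL08]:

> **(B$_p$)** $\sum_j K_{ij}^p\le R$ for every $i$.

**Theorem 1.3.** *If $K$ is $\Delta$-separated and satisfies (B$_p$) for some $0<p<1$, then all its eigenvalues lie in $[e^{-C_p\Psi(R)},R]$.*

In particular, if separated points have bounded row sums at one bandwidth, their kernel matrix is well conditioned at every smaller bandwidth. This removes the obstacle to relative error.

**Theorem 1.4.** *Fix $p<1$, $R$ and $\Delta$, and let $K$ be as in Theorem 1.3. For $\epsilon\in(0,1/2)$, in time $dn\cdot e^{O(\sqrt{\ln n\,\ln(1/\epsilon)})}$ and with probability $0.99$, Algorithm 1 outputs a sparse matrix $\widetilde K$ such that*
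$$\|\widetilde Kx-Kx\|_2\le\epsilon\|Kx\|_2\quad\text{for all }x\in\mathbb R^n.$$
*Within the same time bound one can compute, for a given $v$, a vector $y$ with $\|y-K^{-1}v\|_2\le\epsilon\|K^{-1}v\|_2$.*

The running time is $dn^{1+o(1)}$ whenever $\epsilon=n^{-o(1)}$. Finally, little in these statements can be improved.

**Theorem 1.5.**

1. *For $\Delta=1$, the exponent $\Psi$ cannot be replaced by $o((\ell/\ln\ell)^2)$. Here $\ell=\ln R$ in Theorem 1.3, and $\ell=\ln(1/\eta)$ in Theorem 1.1 under (A) with $c=1$.*
2. *The lower bound of Theorem 1.3 is false for every $p>1$. That of Theorem 1.1 is false for every $p>2$.*
3. *With separate keys and queries, a matrix satisfying (A) can have rank $n/2$, even if all $2n$ points are separated.*

### 1.2 Related Work

The classical lower bounds on $\lambda_{\min}(K)$ come from Fourier analysis [NW92, Sch95], with refinements in [DI19, WI24]. They do not depend on $n$, but they decay like $e^{-\Theta(d^2/\Delta)}$ up to lower-order factors. In fixed dimension, separation therefore already implies good conditioning; see also [GMO14]. More recent bounds are stated in terms of the number of points and their separation [GN26, TF26]. No bound in terms of $n$, $d$ and $\Delta$ alone can stay positive as $n$ and $d$ both grow (Lemma 5.1).

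To our knowledge, the only earlier bound for the whole matrix that is free of both $n$ and $d$ is diagonal dominance. It requires off-diagonal row sums below 1. Restricted invertibility [BT87] applies to larger row sums $R$, but by itself it retains only an $\Omega(1/R)$ fraction of the points.

Theorem 1.3 resembles Carleson's interpolation theorem, in which a bounded Gram matrix and separation imply a bounded inverse. That implication holds for all complete Pick kernels [AHMR19]. The Gaussian kernel is not one of them.

Subquadratic multiplication with error $\epsilon\|Kx\|_2$ is known in high dimension for nonnegative $x$ [BIMW21, SSX25]. Shah, Silwal and Xu leave signed vectors open and prove hardness for a related family of matrices. Theorem 1.4 handles signed vectors for separated, row-sparse matrices.

We borrow three ideas. Lemma 3.1 is a variant of Vybíral's inequality $M\circ M\succeq\frac1n\mathbf 1\mathbf 1^T$ for correlation matrices [Vyb20], with a reflection inserted as in the parity formula for the Wigner function [Roy77]. Our bandwidth recursion was suggested by the duplication formula for theta functions, as used for lattices in [RS17]. Lemma 5.1 is a dimension count in the spirit of the mixture lower bounds of [RV17, QGR+22].

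### 1.3 Overview of our Techniques

Let $K^{(t)}$ be the entrywise $t$-th power of $K$. For large $t$ it is diagonally dominant. We carry this information down to $t=1$, roughly halving $t$ at each step.

**Narrowing the kernel around one point.** On any $m$ points, a Gaussian with twice the exponent can be reproduced at cost $\sqrt m$ in the norm defined by the kernel. The dimension plays no role, and the reproducing function is bounded by 1 at all other points.

**Narrowing all rows at once.** We factor $K^{(t)}=K^{(a)}\circ K^{(b)}$. The first factor localizes each row, and the second is narrowed on the $m$ heavy entries of that row. The Schur product theorem then adds up the $n$ rows without losing a factor of $n$.

**Controlling the tail.** A direct truncation of $K$ is circular, because the discarded tail must be smaller than the eigenvalue being bounded. In our recursion it only has to be smaller than the eigenvalue from the previous step. Under (B$_p$) the tail is small in operator norm. Under (A) we control it in Frobenius norm, which costs a few eigenvalues and hence a few points.

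## 2 Preliminaries and Notation

We rescale so that $2\sigma^2=1$. Then $K^{(t)}_{ij}=e^{-t\|k_i-k_j\|_2^2}$ is again a Gaussian kernel matrix. It is positive definite with unit diagonal, so $\lambda(t):=\lambda_{\min}(K^{(t)})$ lies in $(0,1]$.

We write $\circ$ for the entrywise product, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ for the Frobenius (Hilbert–Schmidt) norm. The square $(K^{(t)})^2$ is a matrix square. For $\theta\in(0,1)$, the matrix $\mathrm{tail}_\theta(K^{(a)})$ has entry $K_{ij}^a$ where $K_{ij}<\theta$, and $0$ elsewhere. The notation $\widetilde O$ hides powers of $\log n$.

We use three standard facts.

- If $A\preceq B$ and $G\succeq0$, then $A\circ G\preceq B\circ G$ (Schur).
- If $|E_{ij}|\le B_{ij}$ for a symmetric matrix $B$, then $\|E\|$ is at most the largest row sum of $B$.
- The number $\lambda_{\min}(K_S)$ is at most the $(n-|S|+1)$-th smallest eigenvalue of $K$ (interlacing).

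We also need a special case of the restricted invertibility theorem of Spielman and Srivastava.

**Theorem 2.1** ([SS12, Theorem 2]). *Let $P\in\mathbb R^{n\times n}$ be an orthogonal projection of rank $r\ge1$, and let $\gamma\in(0,1)$. There is a set $S$ with $|S|\ge\lfloor(1-\gamma)^2r\rfloor$ and $\lambda_{\min}(P_S)\ge\gamma^2r/n$.*

## 3 Bounding the Smallest Eigenvalue

This section proves Theorems 1.1 and 1.3 from four lemmas, whose proofs are in Appendix A.

### 3.1 Narrowing the kernel

The first lemma works around a single center.

**Lemma 3.1.** *Let $b>0$, $z\in\mathbb R^d$ and $S\subseteq[n]$. There is $w\in[-1,1]^n$ such that $w_j=e^{-2b\|k_j-z\|_2^2}$ for $j\in S$, and*
$$(w^Tu)^2\le|S|\cdot u^TK^{(b)}u\quad\text{for all }u\in\mathbb R^n.$$

Applying it to every row gives our main inequality.

**Lemma 3.2.** *Let $a,b>0$ and $\theta\in(0,1)$. Suppose every row of $K$ has at most $m$ entries that are at least $\theta$. There is a matrix $E$ with $|E_{ij}|\le2\,\mathrm{tail}_\theta(K^{(a)})_{ij}$ such that*
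$$(K^{(a+2b)})^2\preceq 2m\,\big[(K^{(a)})^2\circ K^{(b)}\big]+2E^TE.$$

### 3.2 Keeping all the points

Assume (B$_p$), and define $\Lambda(t)=\ln(4R^2/\lambda(t))>0$.

**Lemma 3.3.** *If $p<a<t$, then $\Lambda(t)\le\big(2+\frac{p}{a-p}\big)\Lambda(2t-a)$.*

*Proof of Theorem 1.3.* The row sums of $K$ are at most $R$, which gives the upper bound. For the lower bound, put
$$g_0=1-p,\qquad \alpha_j=\tfrac12(4/5)^j,\qquad g_{j+1}=(2-\alpha_j)g_j.$$
Then $g_j\ge(3/2)^jg_0$, so $2\alpha_jg_j\ge(6/5)^jg_0$. Lemma 3.3 with $t=p+g_j$ and $a=p+\alpha_jg_j$ gives
$$\frac{\Lambda(p+g_j)}{\Lambda(p+g_{j+1})}\le\frac{g_{j+1}}{g_j}\cdot\frac{1+p/(2\alpha_jg_j)}{1-\alpha_j/2}\le\frac{g_{j+1}}{g_j}\exp\Big(\alpha_j+\frac{p}{g_0}(5/6)^j\Big).$$

Let $J\ge0$ be the first index with $g_J\ge\ln(2R)/\Delta$. Then $g_J\le g_0+2\ln(2R)/\Delta$. The off-diagonal row sums of $K^{(p+g_J)}$ are at most $Re^{-g_J\Delta}\le1/2$. Hence $\lambda(p+g_J)\ge1/2$ and $\Lambda(p+g_J)\le3\ln(2R)$.

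Multiplying the inequalities for $j<J$ yields
$$\ln\frac1{\lambda(1)}\le\Lambda(1)\le e^{5/2+6p/g_0}\cdot\frac{g_J}{g_0}\cdot3\ln(2R)\le C_p\Psi(R).\qquad\blacksquare$$

### 3.3 Deleting a few points

If we may delete points, the requirement $a>p$ weakens to $a>p/2$.

**Lemma 3.4.** *Assume (B$_p$) for some $p>0$. Let $a>p/2$, $b>0$ and $\gamma\in(0,1/2)$. There is a set $S$ with $|S|\ge(1-3\gamma)n-1$ and*
$$\lambda_{\min}(K^{(a+b)}_S)\ge\Big(\frac{\gamma\,\lambda(a+2b)^2}{32R}\Big)^{C},$$
*where $C$ depends only on $a$ and $p$.*

*Proof of Theorem 1.1.* Let $a=(2+p)/4$, so that $p/2<a<1$, and let $t_j=a+2^j(1-a)$. Thus $t_0=1$ and $t_{j+1}=2t_j-a$. Let $J\ge1$ be the first index with $t_J\ge2$. It depends only on $p$.

Delete every point $i$ with $\sum_jK_{ij}^p>R':=2R/\eta$, and call the remaining set $U_J$. At most $\eta n/2$ points are deleted. Every subset of $U_J$ satisfies (B$_p$) with bound $R'$, which gives the claim about $\lambda_{\max}$ when $p=1$.

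If $n<4J/\eta$, then $K_{U_J}$ trivially satisfies (B$_{1/2}$) with bound $4J/\eta$. Theorem 1.3 then finishes the proof with $S=U_J$. So assume $n\ge4J/\eta$.

The matrix $K^{(t_J)}_{U_J}$ is $\Delta$-separated and satisfies (B$_{p/t_J}$) with bound $R'$, and $p/t_J<1$. By Theorem 1.3, its smallest eigenvalue $\mu_J$ satisfies $\ln(1/\mu_J)=O_p(\Psi(R'))$.

For $j=J-1,\dots,0$, apply Lemma 3.4 to the points of $U_{j+1}$, with $b=t_j-a$ and $\gamma=\eta/(12J)$. This gives $U_j\subseteq U_{j+1}$ with
$$\mu_j:=\lambda_{\min}(K^{(t_j)}_{U_j})\ge\big(\gamma\mu_{j+1}^2/32R'\big)^{C}.$$
Since $J$ and $C$ depend only on $p$, we get $\ln(1/\mu_0)=O_p(\Psi(R/\eta))$. The total number of deleted points is at most $\eta n/2+3\gamma Jn+J\le\eta n$. Take $S=U_0$. ∎

*Proof of Corollary 1.2.* Apply Theorem 1.1 with $\eta=i/2n$. By interlacing, the $i$-th smallest eigenvalue of $K$ is at least $e^{-C_1\Psi(2(c+1)n/i)}$. Multiply over $i\in[n]$, using $\sum_i\ln(n/i)\le n$ and $\sum_i\ln^2(n/i)\le2n$. ∎

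## 4 Algorithm

By Theorem 1.3, it suffices to keep the heavy entries of $K$. We find them by hashing, as in [IKSW25], using the hash family of [DIIM04]. Running times count real arithmetic operations, including rounding and Gaussian sampling. The next lemma is proved in Appendix A.

**Lemma 4.1.** *If the entries of $K$ sum to at most $Rn$, then all entries that are at least $\theta$ can be listed in time $\widetilde O(Rdn\,e^{10\sqrt{\ln n\,\ln(1/\theta)}})$ with probability $0.99$.*

> **Algorithm 1** (SparseKernel)
>
> **Input:** points $k_1,\dots,k_n$ and parameters $p,R,\Delta,\epsilon$.
>
> 1. Set $\mu=e^{-C_p\Psi(R)}$ and $\theta=(\epsilon\mu/3R)^{1/(1-p)}$.
> 2. List all pairs $(i,j)$ with $K_{ij}\ge\theta$, using Lemma 4.1.
> 3. Return the matrix $\widetilde K$ that equals $K$ on these pairs and is zero elsewhere.

*Proof of Theorem 1.4.* We have $\ln(1/\theta)=O(\ln(1/\epsilon))$, so Lemma 4.1 gives the running time. The row sums of $K-\widetilde K$ are at most $R\theta^{1-p}=\epsilon\mu/3$. By Theorem 1.3,
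$$\|(K-\widetilde K)x\|_2\le\epsilon\mu\|x\|_2/3\le\epsilon\|Kx\|_2.$$

The spectrum of $\widetilde K$ lies in $[2\mu/3,R]$. The identity $\widetilde K^{-1}v-K^{-1}v=\widetilde K^{-1}(K-\widetilde K)K^{-1}v$ therefore gives
$$\|\widetilde K^{-1}v-K^{-1}v\|_2\le\tfrac\epsilon2\|K^{-1}v\|_2.$$
Starting from $y=0$, the iteration $y\leftarrow y+(v-\widetilde Ky)/R$ approximates $\widetilde K^{-1}v$ to relative error $\epsilon/4$ in $O((R/\mu)\ln(1/\epsilon))$ steps. Each step takes time linear in the number of listed entries. ∎

## 5 Tightness of our Bounds

The first part of Theorem 1.5 rests on the following construction, proved in Appendix A.

**Lemma 5.1.** *For every large integer $r$, there is a 1-separated kernel matrix on $N=r^{30r}$ points that has at least $3N/4$ eigenvalues at most $\zeta:=e^{-r^2/2}$.*

*Proof of Theorem 1.5.*

(1) Given $R$, take the largest $r$ with $N\le R$. Then $r=\Theta(\ln R/\ln\ln R)$, and the matrix of Lemma 5.1 satisfies (B$_p$) for every $p$.

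Given a small $\eta$, take the largest $r$ with $N\le1/(8\eta)$, and let $n\ge N/\eta$. Use $\lceil2\eta n/N\rceil$ copies of the point set. They contain between $2\eta n$ and $4\eta n$ points in total, and the remaining points are singletons. Place these groups so far apart that every entry between different groups is at most $\zeta/n$.

The off-diagonal entries sum to at most $4\eta nN+\zeta n\le n$, so (A) holds with $c=1$. More than $\eta n$ eigenvalues are at most $2\zeta$. By interlacing, $\lambda_{\min}(K_S)\le2\zeta$ whenever $|S|\ge(1-\eta)n$.

(2) Take the cube $\{0,\sqrt L\}^d$ with $\rho:=e^{-L}=d^{-1/p}$. It is 1-separated for large $d$, and $\sum_jK_{ij}^p=(1+1/d)^d\le e$. The eigenvalues of $K$ are $(1+\rho)^{d-h}(1-\rho)^h$, with multiplicity $\binom dh$.

The smallest is at most $\exp(-d^{1-1/p})$, which tends to zero if $p>1$. At least half are at most $(1-\rho^2)^{d/2}\le\exp(-d^{1-2/p}/2)$, which tends to zero if $p>2$. In the second case, interlacing rules out every $S$ with $|S|\ge3n/4$.

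(3) For $i\in[n/2]$, take keys $(\pm1,0,5i)$ and queries $(0,\pm1,5i)$. The two keys with the same $i$ give identical columns. Each row has two entries equal to $e^{-2}$, and its other entries sum to less than $e^{-20}$. So (A) holds with $c=2$, while the rank is $n/2$. ∎

## 6 Conclusion

For separated points, the sparsity assumption of [IKSW25] controls both ends of the spectrum of a symmetric Gaussian kernel matrix, outside a small fraction of the points. Row-wise $\ell_p$ sparsity with $p<1$ controls the entire spectrum and yields almost-linear-time algorithms with relative error.

Our results have limitations. We do not settle the two boundary cases, $p=1$ in Theorem 1.3 and $p=2$ in Theorem 1.1. The first asks whether bounded row sums and separation suffice with no deletion at all. A factor $(\ln\ell)^2$ separates the exponents in our upper and lower bounds, and we have not optimized the constants. Finally, by Theorem 1.5(3), the results do not extend to attention matrices with distinct keys and queries.

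## A Appendix: Full Proofs

*Proof of Lemma 3.1.* Translate so that $z=0$. For $y\in\mathbb R^d$, define $\phi_y\in L^2(\mathbb R^d)$ by $\phi_y(\xi)=(2b/\pi)^{d/4}e^{-b\|\xi-y\|_2^2}$. Completing the square gives
$$\langle\phi_y,\phi_{y'}\rangle=e^{-b\|y-y'\|_2^2/2}.$$
Let $\Pi$ be the reflection $(\Pi f)(\xi)=f(-\xi)$. It is an isometry, and $\Pi\phi_y=\phi_{-y}$. Let $P$ be the orthogonal projection onto the span of $\{\phi_{k_j}:j\in S\}$, and put
$$w_j=\langle\phi_{k_j},\Pi P\phi_{k_j}\rangle.$$
Then $|w_j|\le1$. For $j\in S$ we have $w_j=\langle\phi_{k_j},\phi_{-k_j}\rangle=e^{-2b\|k_j\|_2^2}$.

Given $u$, consider the finite-rank operator $T=\sum_ju_j\phi_{k_j}\phi_{k_j}^T$. It satisfies
$$\|T\|_F^2=\sum_{j,l}u_ju_l\langle\phi_{k_j},\phi_{k_l}\rangle^2=u^TK^{(b)}u.$$
Moreover $w^Tu=\mathrm{tr}(\Pi PT)$ and $\|\Pi P\|_F^2=\mathrm{rank}\,P\le|S|$. The Cauchy–Schwarz inequality for the trace inner product completes the proof. ∎

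*Proof of Lemma 3.2.* For each $i$, let $w^i$ be given by Lemma 3.1 with $z=k_i$ and $S_i=\{j:K_{ij}\ge\theta\}$. Define $M_{ij}=K_{ij}^aw^i_j$ and $E=K^{(a+2b)}-M$. If $j\in S_i$, then $w^i_j=K_{ij}^{2b}$, so $E_{ij}=0$. Otherwise $|E_{ij}|\le2K_{ij}^a$.

Fix $x\in\mathbb R^n$. Applying Lemma 3.1 to the vector $u_j=K_{ij}^ax_j$ gives
$$(Mx)_i^2\le m\sum_{j,l}x_jx_l\,K_{ij}^aK_{il}^a\,K_{jl}^b.$$
Summing over $i$, we obtain $\|Mx\|_2^2\le m\,x^T[(K^{(a)})^2\circ K^{(b)}]x$. Finally, $\|K^{(a+2b)}x\|_2^2\le2\|Mx\|_2^2+2\|Ex\|_2^2$. ∎

*Proof of Lemma 3.3.* Put $b=t-a$, $\lambda=\lambda(2t-a)$ and $\kappa=p/(a-p)$. Choose $\theta=(\lambda/4R)^{1/(a-p)}$. By (B$_p$), Lemma 3.2 applies with
$$m=R\theta^{-p}=R(4R/\lambda)^\kappa.$$
The row sums of $\mathrm{tail}_\theta(K^{(a)})$ are at most $R\theta^{a-p}=\lambda/4$, so $\|E\|\le\lambda/2$.

Since $a>p$, we have $0\preceq K^{(a)}\preceq RI$, and hence $(K^{(a)})^2\preceq RK^{(a)}$. By the Schur product theorem, $(K^{(a)})^2\circ K^{(b)}\preceq RK^{(t)}$. Lemma 3.2 now gives
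$$\lambda^2I\preceq2mR\,K^{(t)}+\tfrac12\lambda^2I.$$
Thus $\lambda(t)\ge\lambda^2/(4mR)$. As $R\ge1$,
$$\frac{4R^2}{\lambda(t)}\le\Big(\frac{4R^2}{\lambda}\Big)^2\Big(\frac{4R}{\lambda}\Big)^\kappa\le\Big(\frac{4R^2}{\lambda}\Big)^{2+\kappa}.$$
Taking logarithms proves the lemma. ∎

*Proof of Lemma 3.4.* Put
$$\lambda=\lambda(a+2b),\qquad s=\frac{\gamma\lambda^2}{32R},\qquad\beta=2a-p>0,\qquad q=1+\frac p\beta.$$
We use two thresholds $\theta,\theta'\in(0,1)$ and two counts $m,h$, defined by
$$\theta^\beta=s,\qquad m=R\theta^{-p},\qquad(\theta')^\beta=s/m,\qquad h=R(\theta')^{-p}.$$
Since $R\le1/s$, we have $m\le s^{-q}$ and $h\le s^{-1}(s^{-q-1})^{q-1}=s^{-q^2}$. For any threshold $\tau$, condition (B$_p$) gives
$$\|\mathrm{tail}_\tau(K^{(a)})\|_F^2\le\tau^\beta Rn.\tag{1}$$

**Large eigenvalues of $K^{(a)}$.** The matrix $K^{(a)}-\mathrm{tail}_{\theta'}(K^{(a)})$ is symmetric, with at most $h$ nonzero entries per row, each at most 1. Its norm is therefore at most $h$. By the Hoffman–Wielandt inequality and (1), the eigenvalues $\nu_i\ge0$ of $K^{(a)}$ satisfy
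$$\sum_i\max(\nu_i-h,0)^2\le sRn/m.$$
Let $Z_0\succeq0$ be the part of $(K^{(a)})^2$ on the eigenvectors with $\nu_i>2h$. For these eigenvalues $\nu_i\le2(\nu_i-h)$. Hence
$$(K^{(a)})^2\preceq2hK^{(a)}+Z_0,\qquad\mathrm{tr}\,Z_0\le4sRn/m.$$

**Most eigenvalues of $K^{(a+b)}$ are large.** Apply Lemma 3.2 at threshold $\theta$, followed by the Schur product theorem:
$$\lambda^2I\preceq4mh\,K^{(a+b)}+Z,\qquad Z:=2m\,Z_0\circ K^{(b)}+2E^TE\succeq0.$$
The matrix $K^{(b)}$ has unit diagonal, and $\|E\|_F^2\le4sRn$ by (1). So $\mathrm{tr}\,Z\le16sRn=\gamma\lambda^2n/2$, and at most $\gamma n$ eigenvalues of $Z$ exceed $\lambda^2/2$.

On the span of the other eigenvectors of $Z$,
$$x^TK^{(a+b)}x\ge\frac{\lambda^2}{8mh}\|x\|_2^2\ge\mu\|x\|_2^2,\qquad\mu:=s^{1+q+q^2}.$$
By the min–max principle, $K^{(a+b)}$ has $r\ge(1-\gamma)n$ eigenvalues that are at least $\mu$. Thus $K^{(a+b)}\succeq\mu P$ for an orthogonal projection $P$ of rank $r$.

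**Choosing the points.** Theorem 2.1 gives a set $S$ with $|S|\ge(1-\gamma)^3n-1\ge(1-3\gamma)n-1$ and $\lambda_{\min}(P_S)\ge\gamma^2(1-\gamma)\ge s^3$. The lemma follows with $C=q^2+q+4$. ∎

*Proof of Lemma 4.1.* Assume $n\ge3$. Let $W=\sqrt{\ln n}$ and $\rho_0=\sqrt{\ln(1/\theta)}$. If $\rho_0>W/2$, computing all of $K$ is within the time bound, so assume $\rho_0\le W/2$.

A hash function consists of $L=\lceil4W^2\rceil\le5W^2$ independent coordinates $y\mapsto\lfloor(\langle g,y\rangle+\xi)/W\rfloor$. Here $g\sim N(0,I_d)$ and $\xi$ is uniform in $[0,W]$. One coordinate separates two points at distance $\rho$ with probability $\pi(\rho)=\mathbb E\min(1,\rho|g_1|/W)$. Since $\Pr[|g_1|\ge1]\ge1/4$,
$$\tfrac14\min(1,\rho/W)\le\pi(\rho)\le\rho/W.$$

By the lower bound, a pair $(i,j)$ at distance $\rho$ collides with probability at most $e^{-\min(W^2,\rho W)}\le1/n+K_{ij}$. So one hash function has at most $(R+1)n$ colliding pairs in expectation. By the upper bound, a pair with $K_{ij}\ge\theta$ collides with probability at least $e^{-2L\rho_0/W}\ge e^{-10W\rho_0}$.

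Draw $\lceil e^{10W\rho_0}\ln(200n^2)\rceil$ hash functions and evaluate $K$ on all colliding pairs. Some entry that is at least $\theta$ is missed with probability at most $1/200$. By Markov's inequality, the running time exceeds 200 times the bound on its expectation with probability at most $1/200$. ∎

*Proof of Lemma 5.1.* Let $d=30r$. Take a maximal set of points with pairwise distances at least 1 in the ball of radius $r$ about the origin of $\mathbb R^d$. The unit balls around these points cover that ball, so there are at least $r^d=N$ of them. Keep exactly $N$, and expand
$$K_{ij}=e^{-\|k_i\|_2^2}e^{-\|k_j\|_2^2}\sum_{s\ge0}\frac{(2\langle k_i,k_j\rangle)^s}{s!}.$$
For large $r$, the terms with $s\le5r^2$ form a matrix of rank at most
$$\binom{5r^2+d}{d}\le\big(e(1+r/6)\big)^d\le(r/2)^d\le N/4.$$

The remaining terms form a positive semidefinite matrix. Its $i$-th diagonal entry is $\Pr[X>5r^2]$, where $X$ is Poisson with mean $2\|k_i\|_2^2\le2r^2$. This probability is at most $e^{-5r^2}\,\mathbb E e^X\le e^{-5r^2+2(e-1)r^2}\le e^{-r^2}$.

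The remainder therefore has norm at most $Ne^{-r^2}\le e^{-r^2/2}$ for large $r$. By Weyl's inequality, at most $N/4$ eigenvalues of $K$ exceed $e^{-r^2/2}$. ∎
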